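# The Convergence Exponent of a Secant Method for Least-Squares Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unless it breaks down, Broyden's method solves a nonsingular system of $n$ linear equations in at most $2n$ steps. Coleman, Xu and Liu adapted the method to least-squares problems by combining a rectangular Broyden matrix with the exact gradient. We ask what the exact gradient does to the rate of convergence.

Near a zero-residual solution with a Lipschitz Jacobian of full column rank, and from a sufficiently accurate initial matrix, we prove that $k$ full steps multiply the error by at most $(C\sqrt{n\log(1+k/n)}/k)^k$. For fixed $n$ this is $k^{-(1-o(1))k}$, twice the exponent of the usual explicit bounds for secant methods. No exponent larger than one is valid in all dimensions. For every $n\ge3$ we construct linear problems of condition number one, with initial matrices arbitrarily close to the Jacobian, on which the ratio of successive errors is asymptotic to $ck^{-1-1/(n-2)}$. Without the requirements on conditioning and closeness, the examples can be square. Thus the exact gradient destroys finite termination and can reduce the R-order to one.

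## 1 Introduction

Consider the least-squares problem

$$\min_x\ f_2(x)=\tfrac12\|F(x)\|^2, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $J(x)$, $m\ge n$, and $\|\cdot\|$ is the 2-norm. Reverse-mode automatic differentiation supplies $\nabla f_2(x)=J(x)^TF(x)$ for a small multiple of the cost of $F(x)$, whereas $J(x)$ itself may be expensive. Coleman, Xu and Liu [5] therefore compute the step from

$$B_k^TB_ks_k=-\nabla f_2(x_k), \tag{1.2}$$

and maintain the $m$-by-$n$ matrix $B_k$ by Broyden's update [2],

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{s_k^Ts_k}. \tag{1.3}$$

When full steps are taken, their method is as follows.

**Algorithm 1** *(Secant method with exact gradient.)*

1. *Stop if $\nabla f_2(x_k)=0$. Otherwise obtain $s_k$ from (1.2).*
2. *Set $x_{k+1}=x_k+s_k$ and $y_k=F(x_{k+1})-F(x_k)$.*
3. *Form $B_{k+1}$ by (1.3).*

Two kinds of local rate are known for Broyden's original method, in which $m=n$ and $B_ks_k=-F(x_k)$.

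(a) The matrix errors along the steps are square summable [3]. This leads to explicit error bounds of the form $(C/k)^{k/2}$ [8]. Bounds of the same form hold for BFGS and DFP [12].

(b) On a nonsingular linear system the method terminates within $2n$ steps, provided its matrices stay nonsingular. As a consequence it is locally $2n$-step quadratically convergent on smooth nonsingular systems (Gay [6]).

By (b), the error of Broyden's method eventually decays doubly exponentially, far faster than (a) suggests. Which of the two descriptions applies to Algorithm 1? One might expect (b), since for $m=n$ the only change is that the approximate gradient $B_k^TF(x_k)$ has been replaced by the true one.

The local analysis in [5] does not decide this. It gives a linear rate, and it is carried out for the step $-B_k^\dagger F(x_k)$, in which the gradient does not appear. Related methods change the update, using adjoint information [13] or additional Jacobian products in random directions [10]. On the negative side, BFGS with exact line searches can have Q-order one [9], but that example is nonquadratic and does not give R-order one.

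We show that neither description applies. Let $e_k$ be the error in $x_k$. For zero-residual problems, under the usual local assumptions, Theorem 3.1 gives

$$\|e_k\|\le\left(\frac{C\sqrt{n\log(1+k/n)}}{k}\right)^k\|e_0\|. \tag{1.4}$$

This is never worse than a bound of type (a), and for fixed $n$ it doubles the exponent. In the other direction, Theorem 4.1 gives, for every $n\ge3$, linear problems that satisfy the same assumptions and have

$$\frac{\|e_{k+1}\|}{\|e_k\|}\sim c\,k^{-1-1/(n-2)},\qquad c>0. \tag{1.5}$$

Consider the assertion that $\|e_k\|\le k^{-\gamma k}$ for all large $k$. Under these assumptions it always holds if $\gamma<1$, and it fails in sufficiently high dimension if $\gamma>1$. In this sense the convergence exponent of Algorithm 1 is exactly one.

## 2 An Estimate for Consecutive Steps

Let $x^*$ solve (1.1), and let $J=J(x^*)$ have full column rank. Put

$$e_k=x_k-x^*,\qquad E_k=B_k-J,\qquad A=J^TJ,\qquad M_k=B_k^TB_k.$$

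Multiplying $F$ and $B_0$ by the same positive number does not change the iterates, so we may normalize the smallest singular value $\sigma_{\min}(J)$ to one. For $s_k\ne0$ define

$$v_k=\frac{s_k}{\|s_k\|},\qquad u_k=E_kv_k,\qquad w_k=Jv_k,\qquad q_k=\frac{\|s_{k+1}\|}{\|s_k\|},$$

$$d_k=\frac{y_k-Js_k}{\|s_k\|},\qquad r_k=\frac{As_k-\nabla f_2(x_{k+1})+\nabla f_2(x_k)}{\|s_k\|}.$$

The vectors $d_k$ and $r_k$ vanish when $F$ is affine. The update (1.3) gives

$$E_{k+1}=E_k+(d_k-u_k)v_k^T,\qquad E_{k+1}E_{k+1}^T=E_kE_k^T-u_ku_k^T+d_kd_k^T. \tag{2.6}$$

Subtracting two consecutive instances of (1.2) gives

$$q_kM_{k+1}v_{k+1}=(M_k-A)v_k+r_k=J^Tu_k+E_k^T(w_k+u_k)+r_k. \tag{2.7}$$

Multiply (2.7) by $v_{k+1}^T$ and use (2.6) to express $E_kv_{k+1}$. The result is

$$q_k\|B_{k+1}v_{k+1}\|^2=w_{k+1}^Tu_k+(w_k+u_k)^T\big[u_{k+1}+(v_k^Tv_{k+1})(u_k-d_k)\big]+v_{k+1}^Tr_k. \tag{2.8}$$

Bounding each product $w^Tu$ by $\|w\|\|u\|$ gives only a rate of type (a). However, (2.7) shows that $E_k^Tw_k$ is small as well, so these products are small for two reasons. We measure the second gain with a determinant. Log-determinants are familiar in the analysis of BFGS [4, 12], and (2.11) below is a form of the elliptical potential lemma [1].

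**Theorem 2.1** *Let $\sigma_{\min}(J)=1$ and $N\ge1$, and let Algorithm 1 produce nonzero steps $s_0,\dots,s_N$. Assume that there are constants $0<\delta\le C_0$ such that*

1. *$\|J\|\le C_0$ and $\|E_0\|_F\le\delta$,*
2. *$\|B_kv_k\|\ge\frac12$, $\|d_k\|\le2^{-k}\delta$ and $\|r_k\|\le C_02^{-k}\delta$ for $0\le k\le N$.*

*Then, with $C$ depending only on $C_0$,*

$$\sum_{k=0}^{N-1}q_k\le C\delta\sqrt{n\log(1+N/n)}.$$

**Proof.** Throughout, $C$ denotes constants depending only on $C_0$. Taking traces in (2.6) gives

$$\|E_k\|_F^2\le3\delta^2,\qquad \sum_{k=0}^N\|u_k\|^2\le3\delta^2.$$

In particular $\|B_k\|\le3C_0$. For $k<N$, (2.8) yields

$$q_k\le C\big(|w_{k+1}^Tu_k|+|w_k^Tu_{k+1}|+|w_k^Tu_k|+\|u_k\|^2+\|u_{k+1}\|^2+2^{-k}\delta\big). \tag{2.9}$$

Hence $q_k\le C(\|u_k\|+\|u_{k+1}\|+2^{-k}\delta)$. By (2.7), $\|E_k^Tw_k\|$ satisfies a bound of the same form. Since also $\|E_N^Tw_N\|\le C\delta$, we have

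$$\sum_{k=0}^N\|E_k^Tw_k\|^2\le C\delta^2. \tag{2.10}$$

Let the columns of $Q\in\mathbb R^{m\times n}$ be an orthonormal basis of the range of $J$. Put $\epsilon^2=3\delta^2/N$ and

$$X_k=\epsilon^2I_n+Q^T\Big(E_kE_k^T+\sum_{i=k}^Nd_id_i^T\Big)Q,\qquad 0\le k\le N+1.$$

By (2.6), $X_{k+1}=X_k-Q^Tu_ku_k^TQ$. For $k\le N$ define $\beta_k,\gamma_k\ge0$ by

$$\beta_k^2=u_k^TQX_k^{-1}Q^Tu_k,\qquad \gamma_k^2=w_k^TQX_kQ^Tw_k.$$

Then $\det X_{k+1}=(1-\beta_k^2)\det X_k$. Also $X_{N+1}\succeq\epsilon^2I$ and $\operatorname{tr}X_0\le\epsilon^2(n+N)$. Therefore

$$\sum_{k=0}^N\beta_k^2\le\log\frac{\det X_0}{\det X_{N+1}}\le n\log(1+N/n). \tag{2.11}$$

Since $QQ^Tw_k=w_k$, we have $\gamma_k^2\le\|E_k^Tw_k\|^2+C(\epsilon^2+4^{-k}\delta^2)$. By (2.10),

$$\sum_{k=0}^N\gamma_k^2\le C\delta^2. \tag{2.12}$$

The Cauchy–Schwarz inequality in the metrics $X_k$ and $X_{k+1}\preceq X_k$ now gives

$$|w_k^Tu_k|\le\beta_k\gamma_k,\qquad |w_k^Tu_{k+1}|\le\beta_{k+1}\gamma_k,$$

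$$|w_{k+1}^Tu_k|\le\beta_k\big(\gamma_{k+1}^2+(w_{k+1}^Tu_k)^2\big)^{1/2}\le\beta_k(\gamma_{k+1}+C_0\|u_k\|).$$

Insert these in (2.9) and sum over $k$. By (2.11) and (2.12), the first three terms contribute at most $C\delta\sqrt{n\log(1+N/n)}$. The others contribute at most $C\delta$, which is absorbed because $n\log(1+N/n)\ge\log2$. □

## 3 Rates of Convergence

We apply Theorem 2.1 first near a zero of a nonlinear map, and then to linear problems from an arbitrary start. If the algorithm stops at $x^*$, all later errors are taken to be zero.

**Theorem 3.1** *Let $F(x^*)=0$, and let $J=J(x^*)$ have full column rank and condition number $\kappa$. Assume that*

1. *$\|J(x)-J\|\le L\|x-x^*\|$ whenever $\|x-x^*\|\le\|e_0\|$,*
2. *$\delta:=(\|E_0\|_F+L\|e_0\|)/\sigma_{\min}(J)\le1/(32\kappa)$.*

*Then Algorithm 1 is well defined. There is a constant $C$, depending only on $\kappa$, such that for every $N\ge1$ with $e_N\neq0$,*

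$$\sum_{k=0}^{N-1}\frac{\|e_{k+1}\|}{\|e_k\|}\le C\delta\sqrt{n\log(1+N/n)},\qquad \|e_N\|\le\left(\frac{C\delta\sqrt{n\log(1+N/n)}}{N}\right)^N\|e_0\|.$$

**Proof.** Normalize $\sigma_{\min}(J)=1$. For $e=x-x^*$ with $\|e\|\le\|e_0\|$, we have $\|F(x)-Je\|\le\frac L2\|e\|^2$, and hence

$$\|\nabla f_2(x)-Ae\|\le\|J^T(F(x)-Je)\|+\|(J(x)-J)^TF(x)\|\le2\kappa L\|e\|^2. \tag{3.13}$$

Suppose that $\|e_i\|\le2^{-i}\|e_0\|$ for $i\le k$. For $i<k$ we then have $\|d_i\|\le L\max(\|e_i\|,\|e_{i+1}\|)\le2^{-i}\delta$, so $\|E_k\|_F\le2\delta$ by (2.6). Thus $\|M_k-A\|\le8\kappa\delta\le\frac14$ and $M_k\succeq\frac34I$. The step $s_k$ is therefore defined, and

$$e_{k+1}=M_k^{-1}\big[(M_k-A)e_k-(\nabla f_2(x_k)-Ae_k)\big].$$

It follows that $\|e_{k+1}\|\le\frac43\cdot10\kappa\delta\|e_k\|\le\frac12\|e_k\|$, which completes the induction.

Consequently $\frac12\|e_k\|\le\|s_k\|\le\frac32\|e_k\|$. This gives $\|e_{k+1}\|/\|e_k\|\le3q_k$ and, with (3.13), $\|r_k\|\le5\kappa L\|e_k\|\le5\kappa2^{-k}\delta$. Theorem 2.1 applies with $C_0=5\kappa$ and proves the first inequality. The second follows from the inequality of arithmetic and geometric means. □

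For linear problems no closeness is needed. The reduction uses the Frobenius-norm argument applied to Broyden's method in [11].

**Theorem 3.2** *Let $F$ be affine, with a Jacobian of full column rank and any residual at $x^*$. Let $x_0$ and $B_0$ be arbitrary, and assume that all $B_k$ have full column rank. Then, with $C$ depending on the run,*

$$\|e_k\|\le\big(C\sqrt{\log k}/k\big)^k,\qquad k\ge2.$$

**Proof.** We may assume that the run is infinite, so that $E_0\ne0$, and that $\sigma_{\min}(J)=1$. Since $d_k=0$, (2.6) shows that $\|E_k\|_F$ is nonincreasing and $u_k\to0$. Hence $\|B_kv_k\|\ge\frac12$ from some index on. Apply Theorem 2.1 from that index, with $\delta=\|E_0\|_F$ and $C_0=\max(\|J\|,\delta)$. It gives $\sum_{i<k}q_i=O(\sqrt{\log k})$. The stated bound follows for $\|s_k\|$, and then for $e_k=-A^{-1}M_ks_k$ because $M_k$ is bounded. □

## 4 Slow Convergence on Linear Problems

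Theorem 3.1 excludes error ratios that stay above $c/k$. We now show that powers of $k$ arbitrarily close to this do occur.

**Theorem 4.1** *Let $j\ge1$ and $n=j+2$. There are a matrix $J\in\mathbb R^{m\times n}$ of full column rank and initial data $x_0,B_0$ such that Algorithm 1, applied to $F(x)=Jx$, never stops, has all $B_k$ of full column rank, and satisfies*

$$\frac{\|e_{k+1}\|}{\|e_k\|}\sim c\,k^{-1-1/j}\qquad\text{for some }c>0. \tag{4.14}$$

*The data can be chosen to satisfy either one of the following conditions:*

1. *$m=2n-1$, $J^TJ=I$, and $\|B_0-J\|_F$ is below any prescribed positive number;*
2. *$m=n$.*

For these runs $\log\|e_k\|=-(1+1/j)k\log k+O(k)$. Their R-order is one, and they are not $l$-step quadratically convergent for any $l$.

In the construction, the step direction oscillates about the last coordinate axis, and the error ratio is proportional to the square of the amplitude. Each step multiplies the amplitude by a number close to $-1$, and each update changes this number slightly. We arrange for it to approach $-1$ with contact of order $j$. The method is reduction near a flip bifurcation (see, e.g., [7]), but we prove the required estimates directly.

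The contact comes from the following lemma, which is proved in the Appendix.

**Lemma 4.2** *Let $j\ge1$ and $p=j+1$. There are $p$-by-$p$ matrices $K_*$ and $\Sigma$, with $\Sigma$ symmetric positive definite, for which the following hold. Here $\Gamma=K^T\Sigma K$ and $H=K+\Gamma$ are functions of $K$.*

1. *At $K=K_*$, both $K$ and $H$ are nonsingular.*
2. *At $K=K_*$, the matrix $-H^{-1}K^T$ has the simple eigenvalue $2$, and its other eigenvalues $\lambda$ satisfy $|1-\lambda|<1$.*
3. *Let $\alpha(K)$ continue this eigenvalue near $K_*$, with a real analytic eigenvector $z(K)$. Along the solution of $dK/d\tau=\alpha Kzz^T$, $K(0)=K_*$,*

$$(1-\alpha)^2=1+\gamma\tau^j+O(|\tau|^{j+1})\qquad\text{for some }\gamma>0.$$

**Proof of Theorem 4.1.**

*Step 1: the problem.* Let $p=n-1$ and $\Pi=\binom{I_p}{0}\in\mathbb R^{n\times p}$. For condition 1, fix a large $\rho$ and take

$$J=\begin{pmatrix}\rho^{1/2}I_n\\0\end{pmatrix},\qquad U=\begin{pmatrix}\rho^{-1/2}\Pi\\(\Sigma-\rho^{-1}I_p)^{1/2}\end{pmatrix}.$$

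For condition 2, take $\rho=1$, $J=\operatorname{diag}(\Sigma^{-1/2},1)$ and $U=\Pi\Sigma^{1/2}$. In both cases $J^TU=\Pi$, $U^TU=\Sigma$, and $A$ has the form $\operatorname{diag}(A_1,\rho)$.

A *state* is a triple $P=(K,a,b)$ with $K\in\mathbb R^{p\times p}$ and $a,b\in\mathbb R^p$. It determines a matrix and a step direction,

$$B(P)=J+UK\,[\,I_p,\ -a\,],\qquad s(P)=\binom b1.$$

With $M(P)=B(P)^TB(P)$, direct multiplication gives $(M(P)-A)s(P)=\binom{\ell(P)}{g(P)}$, where

$$\ell(P)=H(b-a)+K^Tb,\qquad g(P)=-a^T\big(K^Tb+\Gamma(b-a)\big). \tag{4.15}$$

Let $P_*=(K_*,0,0)$. Then $B(P_*)$ has full column rank. In the first case this holds for large $\rho$, because $\|B(P_*)-J\|_F^2=\operatorname{tr}\Gamma(K_*)$ does not depend on $\rho$. In the second case $B(P_*)=\operatorname{diag}(\Sigma^{-1/2}K_*^{-T}H(K_*)^T,1)$.

*Step 2: the backward iteration.* We say that $P^-=(K^-,a^-,a)$ *precedes* $P=(K,a,b)$ if

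$$K=K^-\Big(I-\frac{(a-a^-)a^T}{1+\|a\|^2}\Big),\qquad \ell(P^-)=\frac{g(P^-)}{\rho+g(P)}\big(A_1b+\ell(P)\big). \tag{4.16}$$

With $s=s(P^-)$, the first equation implies

$$K[I,-a]=K^-[I,-a^-]\Big(I-\frac{ss^T}{s^Ts}\Big),$$

since the first $p$ columns agree and both sides annihilate $s$. Thus $B(P)$ is the update (1.3) of $B(P^-)$ along $s(P^-)$. The second equation says that

$$(M(P^-)-A)s(P^-)=\frac{g(P^-)}{\rho+g(P)}\,M(P)s(P). \tag{4.17}$$

At $P=P^-=P_*$, the derivative of (4.16) with respect to $(K^-,a^-)$ is block diagonal, with blocks equal to the identity and $H$ up to sign. By the implicit function theorem, (4.16) defines an analytic map $P\mapsto P^-$ near $P_*$, and this map fixes every state $(K,0,0)$. Write $\xi=(a,b)$. Then $a^-=O(\|\xi\|)$, and (4.16) gives

$$a^-=(I+H^{-1}K^T)a+O(\|\xi\|^3),\qquad K^-=K+K(a-a^-)a^T+O(\|\xi\|^4). \tag{4.18}$$

*Step 3: reduction to one amplitude.* The linear map $(a,b)\mapsto((I+H^{-1}K^T)a,a)$ has the simple eigenvalue $\mu=1-\alpha(K)$, which is close to $-1$, with eigenvector $(z,z/\mu)$. By Lemma 4.2, its other eigenvalues lie in the open unit disc.

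Choose linear coordinates $(\theta,\zeta)\in\mathbb R\times\mathbb R^{2p-1}$ for $\xi$, depending analytically on $K$, in which this map is $\operatorname{diag}(\mu,\Lambda)$ with $\|\Lambda\|\le c_0<1$. Choose them so that $\xi=\theta(z,z/\mu)$ when $\zeta=0$. Since $K^--K=O(\|\xi\|^2)$, (4.18) gives, for $\|\zeta\|\le|\theta|$,

$$|\theta^--\mu\theta|\le c_1|\theta|^3,\qquad \|\zeta^-\|\le c_0\|\zeta\|+c_1|\theta|^3.$$

Put $c_2=2c_1/(1-c_0)$. Close to $P_*$ we have $|\theta^-|^3\ge\frac{1+c_0}2|\theta|^3$, so the inequality

$$\|\zeta\|\le c_2|\theta|^3 \tag{4.19}$$

passes from $P$ to $P^-$. From now on all states satisfy (4.19). Setting $\eta=\theta^2$, we obtain

$$K^-=K+\eta\,\alpha Kzz^T+O(\eta^2),\qquad \eta^-=\mu^2\eta+O(\eta^2).$$

The vector field $\alpha Kzz^T$ does not vanish at $K_*$. Take analytic coordinates $(\tau,\nu)$ for $K$, centered at $K_*$, in which it equals $\partial/\partial\tau$. By part 3 of Lemma 4.2,

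$$\begin{aligned}\tau^-&=\tau+\eta+O(\eta^2),\qquad \nu^-=\nu+O(\eta^2),\\ \eta^-&=\eta+\gamma\tau^j\eta+\eta\,O(|\tau|^{j+1}+\|\nu\|+\eta).\end{aligned} \tag{4.20}$$

*Step 4: an infinite orbit.* Iterate $P\mapsto P^-$ from a state with $K=K_*$, $\zeta=0$ and $\eta=\eta_*>0$. Put

$$\omega=\eta_*+\frac{\gamma}{j+1}\tau^{j+1},\qquad R=|\eta-\omega|+\|\nu\|.$$

By Taylor's formula, $\omega^--\omega=\gamma\tau^j\eta+O(\eta^2)$. For $\tau\ge0$ we also have $\tau^{j+1}+\|\nu\|+\eta=O(\omega+R)$. Hence, for $\tau\ge0$ in a fixed small neighborhood of $P_*$, (4.20) gives

$$\tfrac12\eta\le\tau^--\tau\le2\eta,\qquad R^-\le R+c_3(\tau^--\tau)(\omega+R),$$

with $c_3$ independent of $\eta_*$. Fix a small $\bar\tau\in(0,1/(4c_3)]$. For all small $\eta_*$ we claim that, as long as $\tau\le\bar\tau$,

$$R\le2c_3\tau\omega. \tag{4.21}$$

Initially $R=0$. If (4.21) holds, then $R\le\omega/2$, which keeps the state in the chosen neighborhood. Moreover,

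$$R^-\le2c_3\tau\omega+2c_3(\tau^--\tau)\omega\le2c_3\tau^-\omega^-.$$

This proves the claim.

Each iteration therefore increases $\tau$ by at least $\eta_*/4$ and at most $3\omega\le\bar\tau/2$. Stop at the last state before $\tau$ exceeds $\bar\tau$. This state has $\tau\ge\bar\tau/2$. Number the states in reverse order, beginning with this one.

Now let $\eta_*\to0$. The number of states tends to infinity, because the initial state tends to the fixed point $P_*$. A diagonal subsequence yields states $P_0,P_1,\dots$ such that $P_k$ precedes $P_{k+1}$, $\tau_0\ge\bar\tau/2$, and (4.19) and (4.21) hold with $\eta_*=0$.

No $\tau_k$ is zero, since that would force $P_k=P_*$ and hence $P_0=P_*$. Also $\tau_k-\tau_{k+1}\ge\frac{\gamma}{4(j+1)}\tau_{k+1}^{j+1}$, so $\tau_k\downarrow0$ and $P_k\to P_*$. By (4.20) and (4.21),

$$\tau_k-\tau_{k+1}\sim\eta_{k+1}\sim\frac\gamma{j+1}\tau_{k+1}^{j+1}.$$

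Thus $\tau_{k+1}^{-j}-\tau_k^{-j}\to j\gamma/(j+1)$, and so

$$\eta_k\sim c_4k^{-1-1/j},\qquad c_4>0. \tag{4.22}$$

*Step 5: the iterates.* At $K_*$ we have $(K^T+2H)z=0$, and hence $3z^TKz=-2z^T\Gamma z$. In the state $P_k$ we have $a=\theta_kz+o(\theta_k)$ and $b=-\theta_kz+o(\theta_k)$. By (4.15),

$$g(P_k)/\eta_k\to z^T(K+2\Gamma)z=\tfrac43z^T\Gamma z>0.$$

Therefore $t_k=g(P_k)/(\rho+g(P_{k+1}))$ satisfies $t_k\sim ck^{-1-1/j}$ with $c>0$, by (4.22). After discarding finitely many states, every $t_k$ is positive and every $B(P_k)$ has full column rank. Define

$$B_k=B(P_k),\qquad s_k=t_0\cdots t_{k-1}\,s(P_k),\qquad x_k=-A^{-1}M_ks_k.$$

Then (1.2) holds, because $\nabla f_2(x)=Ax$. By (4.17), $M_{k+1}s_{k+1}=(M_k-A)s_k$, which is equivalent to $x_{k+1}=x_k+s_k$. The update (1.3) was verified in Step 2. We have therefore constructed a run of Algorithm 1.

Since $A^{-1}M_ks(P_k)$ tends to the last coordinate vector, $\|x_{k+1}\|/\|x_k\|\sim t_k$. This is (4.14). To obtain condition 1, divide $J$ and all $B_k$ by $\rho^{1/2}$. Then $J^TJ=I$ and $\|B_k-J\|_F^2\to\operatorname{tr}\Gamma(K_*)/\rho$. It suffices to take $\rho$ large and discard finitely many further states. □

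The same behavior persists with the safeguards and the exact initialization considered in [5].

**Safeguards.** The dogleg method of [5] tries the step (1.2) whenever it lies in the trust region. Along our runs, the ratio of actual to predicted decrease is $2-\|Js_k\|^2/\|B_ks_k\|^2$, which tends to one. The ratios of successive step lengths and of successive gradient norms tend to zero. Discard finitely many iterates, and scale $x_0$ so that $s_0$ lies in the initial region. Then every step is accepted and the radius never shrinks. The rule that recomputes the Jacobian when the gradient norm fails to fall by the factor $0.9$ is never triggered. Hence the safeguarded method also satisfies (4.14).

**Exact initial Jacobian.** Take a run satisfying condition 1, scaled so that $\|E_0\|_F$ and $\|x_0\|$ are both at most a small $\varepsilon$. Since $E_0$ has rank at most $n-1$, there is a unit vector $v$ with $E_0v=0$. Put $x_{-1}=x_0-v$ and $B_{-1}=B_0-Jx_0v^T$. Let $h$ be a fixed smooth function, equal to one near the origin and supported in the ball of radius $\frac12$, and define

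$$\tilde F(x)=Jx+h(x-x_{-1})(B_{-1}-J)(x-x_{-1}).$$

The Jacobian of $\tilde F$ at $x_{-1}$ is $B_{-1}$, and $B_{-1}v=-\tilde F(x_{-1})$. One iteration therefore takes $(x_{-1},B_{-1})$ to $(x_0,B_0)$. All later iterates lie where $\tilde F(x)=Jx$. The hypotheses of Theorem 3.1 hold with $\delta=O(\varepsilon)$. Thus (4.14) also occurs for smooth problems started with the exact Jacobian.

## 5 Concluding Remarks

Near a regular zero-residual solution, and from an accurate initial matrix, the secant method with exact gradient has worst-case exponent one over all dimensions. By Theorems 3.2 and 4.1, the same is true for square linear systems from arbitrary starts without breakdown. On those systems Broyden's method, which uses less information, terminates in at most $2n$ steps unless it breaks down.

The slow runs are specially constructed in exact arithmetic, and we do not claim that they are typical. For a fixed $n\ge3$ we have only placed the worst-case exponent between $1$ and $1+1/(n-2)$. Its exact value remains open, as does the need for the logarithm in (1.4). We also do not know whether square examples exist with $B_0$ arbitrarily close to $J$.

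## 6 Appendix

**Proof of Lemma 4.2.** Multiplying a vector field by a positive analytic function only reparametrizes its orbits. In part 3 we may therefore omit the factor $\alpha$ and normalize $z$ as we wish. Treat $K$ and the symmetric matrix $\Gamma$ as independent variables, with $H=K+\Gamma$, and consider

$$\dot K=Kzz^T,\qquad \dot\Gamma=\Gamma zz^T+zz^T\Gamma, \tag{6.23}$$

where $-H^{-1}K^Tz=\alpha z$. Given a nonsingular $K_*$ and a positive definite $\Gamma_*$, put $\Sigma=K_*^{-T}\Gamma_*K_*^{-1}$. Then $\Gamma=K^T\Sigma K$ along the solution through $(K_*,\Gamma_*)$, since both sides satisfy the same linear equation. It is enough to find such initial data for which parts 1 and 2 hold and $\alpha-2$ vanishes to order exactly $j$, with positive leading coefficient.

*Rescaling.* For $\epsilon>0$ let

$$S=\operatorname{diag}(1,\epsilon,\dots,\epsilon),\qquad D=\operatorname{diag}(1,4,\dots,4),\qquad T=K^T+2H.$$

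Introduce a matrix $Z$ and a symmetric matrix $Y$ by

$$T=-\epsilon^3DSZS^{-1},\qquad \Gamma=3D+\epsilon^3Y.$$

This is an invertible change of variables, since $3K=2T-T^T-2\Gamma$. The matrices

$$K=-2D+O(\epsilon^2),\qquad H=D+O(\epsilon^2),\qquad \hat H:=S^{-1}HS=D+O(\epsilon) \tag{6.24}$$

are polynomials in $(\epsilon,Z,Y)$, and

$$-H^{-1}K^T=2I+\epsilon^3S(\hat H^{-1}DZ)S^{-1}. \tag{6.25}$$

Thus $\alpha=2+\epsilon^3\beta$ and $z=S\hat z$, where $(\beta,\hat z)$ is an eigenpair of $\hat H^{-1}DZ$. We work near a simple eigenvalue whose eigenvector can be normalized by $\hat z_1=1$.

From (6.23), $\dot T=2Hzz^T+zz^T(K^T+2\Gamma)$. With primes denoting derivatives in $t=3\tau/\epsilon^3$, the system becomes

$$Z'=-\tfrac13D^{-1}\big[2\hat H\hat z\hat z^TS^2+\hat z\hat z^TS(K^T+2\Gamma)S\big],\qquad Y'=\tfrac13(\Gamma zz^T+zz^T\Gamma).$$

It extends analytically to $\epsilon=0$. There, with $\mathbf e$ the first coordinate vector, the equation for $Z$ is

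$$Z'=-(\hat z+\mathbf e)\mathbf e^T,\qquad Z\hat z=\beta\hat z. \tag{6.26}$$

*The limiting system.* Under (6.26) only the first column of $Z$ changes. Fix the other columns so that the first row of $Z$ is $(Z_{11},1,0,\dots,0)$ and the trailing $j$-by-$j$ block is the companion matrix, with ones on the superdiagonal, of the monic polynomial

$$\pi(\lambda)=2\lambda^j-\lambda^{j-1}-(\lambda+1)^j.$$

Then $Z$ is lower Hessenberg with unit superdiagonal. Every eigenvector has a nonzero first entry, and the cofactors of the first column of $\lambda I-Z$ have degrees $j,j-1,\dots,0$. Hence the map from the first column to $\chi(\lambda)=\det(\lambda I-Z)$ is an affine bijection onto the monic polynomials of degree $j+1$. Let $Z_*$ correspond to $\chi=\lambda(\lambda+1)^j$, and let $\beta$ be the simple root near zero.

Write $\chi=(\lambda-\beta)\psi$ and $\phi=\psi+\pi$, and expand

$$\phi=\sum_{i=0}^j\phi_i(\lambda-\beta)^i,\qquad \psi=\sum_{i=0}^j\psi_i(\lambda-\beta)^i.$$

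Here $\phi_j=2$, and $(\beta,\phi_0,\dots,\phi_{j-1})$ are analytic coordinates for the first column near that of $Z_*$. Jacobi's formula applied to (6.26) gives

$$\partial_t\chi=\mathbf e^T\operatorname{adj}(\lambda I-Z)(\hat z+\mathbf e)=\psi+\pi=\phi.$$

Since $\pi$ is constant in $t$, this reads $(\lambda-\beta)\partial_t\phi=\phi+\beta'\psi$. Comparing coefficients,

$$\beta'=-\frac{\phi_0}{\psi_0},\qquad \phi_i'=\phi_{i+1}+\beta'\big[(i+1)\phi_{i+1}+\psi_{i+1}\big]\quad(0\le i<j).$$

By induction, there are analytic functions $h_{il}$ such that

$$\beta^{(i+1)}=-\frac{\phi_i}{\psi_0}+\sum_{l<i}h_{il}\phi_l,\qquad 0\le i<j. \tag{6.27}$$

At $Z_*$ we have $\beta=0$, $\psi_0=1$ and $\phi=2\lambda^j-\lambda^{j-1}$. Thus (6.27) gives

$$\beta=\beta'=\dots=\beta^{(j-1)}=0,\qquad \beta^{(j)}=1.$$

It also shows that the Jacobian of $(\beta,\beta',\dots,\beta^{(j-1)})$ with respect to $(\beta,\phi_0,\dots,\phi_{j-2})$ is triangular at $Z_*$, with diagonal $(1,-1,\dots,-1)$. For $j=1$ both lists consist of $\beta$ alone.

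*Return to $\epsilon>0$.* Take initial data with $Y=0$ and with the last $j$ columns of $Z$ as above. The derivatives of $\beta$ at $t=0$ are analytic functions of $\epsilon$ and the first column of $Z$. By the implicit function theorem, for small $\epsilon>0$ there are initial matrices $Z_\epsilon\to Z_*$ for which

$$\beta=\beta'=\dots=\beta^{(j-1)}=0,\qquad \beta^{(j)}>0.$$

Since $\alpha=2+\epsilon^3\beta$, this proves part 3. For small $\epsilon$, (6.24) gives part 1, and $\Gamma_*=3D$ is positive definite. The other eigenvalues of $\hat H^{-1}DZ_\epsilon$ tend to $-1$. By (6.25), the corresponding eigenvalues of $-H^{-1}K^T$ are $2-\epsilon^3(1+o(1))$, and so lie in the disc $|1-\lambda|<1$. This proves part 2. □

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, Advances in Neural Information Processing Systems, vol. 24, 2011.

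[2] C.G. Broyden, *A class of methods for solving nonlinear simultaneous equations*, Math. Comput., vol. 19, 577-593, 1965.

[3] C.G. Broyden, J.E. Dennis and J.J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., vol. 12, 223-245, 1973.

[4] R.H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., vol. 26, 727-739, 1989.

[5] T.F. Coleman, W. Xu and G. Liu, *A secant method for nonlinear least-squares minimization*, manuscript; journal version in Comput. Optim. Appl., vol. 51, 2012.

[6] D.M. Gay, *Some convergence properties of Broyden's method*, SIAM J. Numer. Anal., vol. 16, 623-630, 1979.

[7] Y.A. Kuznetsov, *Elements of Applied Bifurcation Theory*, Springer, New York, 3rd edition, 2004.

[8] D. Lin, H. Ye and Z. Zhang, *Explicit superlinear convergence rates of Broyden's methods in nonlinear equations*, arXiv:2109.01974, 2021.

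[9] B. Liu, C. Li and Z. Wen, *The minimum Q-order of BFGS with exact line search is one*, arXiv:2609.00596, 2026.

[10] C. Liu and L. Luo, *Randomized quasi-Gauss–Newton methods for solving general nonlinear equations*, arXiv:2608.27084, 2026.

[11] J.J. Moré and J.A. Trangenstein, *On the global convergence of Broyden's method*, Math. Comput., vol. 30, 523-540, 1976.

[12] A. Rodomanov and Y. Nesterov, *New results on superlinear convergence of classical quasi-Newton methods*, J. Optim. Theory Appl., vol. 188, 744-769, 2021.

[13] S. Schlenkrich, A. Griewank and A. Walther, *On the local convergence of adjoint Broyden methods*, Math. Program., vol. 121, 221-247, 2010.
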